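# Asymptotic Stability in the Variational Norm Is Undecidable for Strongly Uninvadable Polymorphic States of Polynomial Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hingu, Rao and Shaiju (2016) state that a strongly uninvadable, finitely supported population state is asymptotically stable in the variational norm under the replicator dynamics. We show that this is false, and that no algorithm separates the games in which it holds from those in which it fails. Fix any finitely supported state on $[0,1]^3$ with rational atoms and weights. Among the rational polynomial payoffs of degree at most $N$ that make it strongly uninvadable, asymptotic stability is $\Pi^0_2$-hard once $N$ is large. Recovery from all invasions of a prescribed rational size is $\Pi^0_2$-complete. For bounded continuous payoffs on a Polish strategy space, asymptotic stability of a strongly uninvadable, finitely supported state is described by a Borel condition on the payoffs if and only if the space is compact.

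## 1. Introduction

When players choose prices, quantities or waiting times, a population state is a probability measure on a continuum of strategies. One would like to read the dynamic stability of such a state from the payoffs. With finitely many strategies, every evolutionarily stable strategy is asymptotically stable under the replicator dynamics (Hofbauer, Schuster and Sigmund (1979)). This article concerns the limits of that principle in continuous games, when distance is measured by the variational norm.

Bomze (1990, 1991) used relative entropy to study strongly uninvadable states, and obtained convergence under additional compactness or definiteness assumptions. Oechssler and Riedel (2001) proved Lyapunov stability of uninvadable monomorphic states and studied their attraction in the weak topology. Van Veelen and Spreij (2009) showed that only finitely supported, or polymorphic, states can be asymptotically stable in the variational norm.

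Hingu, Rao and Shaiju (2016) took up the converse. Their Theorem 10 gives Lyapunov stability of strongly unbeatable polymorphic states. Their Theorem 11 asserts asymptotic stability of strongly uninvadable ones. The first result is correct, but the second is not. In Example 1 we give polynomial games on the unit square, depending on a parameter $\lambda\ge0$, in which a prescribed polymorphic state is always strongly uninvadable. It is asymptotically stable exactly when $\lambda$ is not an integer.

One may then look for the missing hypothesis. Our main result (Theorem 8) shows that no necessary and sufficient one can be checked by an algorithm, even for rational polynomial payoffs of bounded degree on $[0,1]^3$. Strong uninvadability itself is decidable for these games. When the size of the invasion is prescribed, we also prove a matching upper bound on the complexity. On a noncompact Polish space, with bounded continuous payoffs, even a Borel criterion is impossible (Theorem 9).

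Several undecidability results are known in finite dimensions. Andrade, Frongillo and Piliouras (2022) treat reachability for the replicator dynamics of matrix games, and Hirota (2026) treats noncomputable basin probabilities. Korda (2026) and Shevchenko, Liu and Liu (2026) treat stability of polynomial vector fields. The question studied here has no counterpart in finite games, where its answer is always yes. Indeed, in our games the state is asymptotically stable in every finite subgame that contains its support. The computation is carried out by an infinite succession of mutants, each replacing the one before.

We use several earlier ideas. Reducing mortality of a machine to stability goes back at least to Blondel et al. (2001). The succession of mutants resembles the trait substitution sequences of adaptive dynamics (Champagnat (2006)), although here all mutants are present from the start. Reading a nonlinear equation as the law of a Markov process follows McKean (1966).

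Section 2 fixes the setting and recalls the results we need. Section 3 has three parts, which treat chains of mutants, polynomial games and continuous payoffs in turn. Section 4 concludes. Two auxiliary lemmas are proved in the Appendix.

## 2. Preliminaries and Problem Description

The strategy space $S$ is Polish, with metric $d$. The payoff $u:S\times S\to\mathbb R$ is bounded and measurable. Let $\Delta$ be the set of Borel probability measures on $S$, and put
$$E(P,Q)=\iint u(z,w)\,Q(dw)\,P(dz),\qquad \|P-Q\|=2\sup_B|P(B)-Q(B)|.$$
With $\sigma(z,Q)=E(\delta_z,Q)-E(Q,Q)$, the replicator dynamics is
$$Q'(t)(B)=\int_B\sigma(z,Q(t))\,Q(t)(dz).\tag{2.1}$$
It has a unique solution from every initial state (Oechssler and Riedel (2001, Theorem 2)).

Throughout, $P^*=\sum_{j=1}^k\alpha_j\delta_{x_j}$ is a polymorphic state, with $k\ge1$, distinct atoms and positive weights. On a cube, we call $P^*$ *rational* if its atoms and weights are rational. We write
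$$S^\circ=S\setminus\{x_1,\dots,x_k\},\qquad q_j(t)=Q(t)(\{x_j\}),\qquad A(Q)=E(P^*,Q)-E(Q,Q).$$

**Definition 1.** $P^*$ is *strongly uninvadable* if $A(Q)>0$ for all $Q\ne P^*$ in some norm neighbourhood of $P^*$. It is *strongly unbeatable* if $A(Q)\ge0$ in such a neighbourhood.

**Definition 2.** A rest point $P^*$ is *Lyapunov stable* if, for every $\epsilon>0$, all trajectories starting close enough to it stay within norm distance $\epsilon$ of it. It is *strongly attracting* if all trajectories from some norm neighbourhood converge to it in norm. It is *asymptotically stable* if it has both properties.

**Definition 3.** For $0<\eta<1$, let $K_\eta=\{(1-\eta)P^*+\eta R:R\in\Delta\}$. We say that $P^*$ *resists invasions of size $\eta$* if every trajectory from $K_\eta$ converges to $P^*$ in norm.

The set $K_\eta$ lies between the closed balls about $P^*$ of radii $2\eta\min_j\alpha_j$ and $2\eta$. Hence $P^*$ is strongly attracting if and only if it resists invasions of some size.

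If $Q$ charges every $x_j$, the relative entropy
$$V(Q)=\sum_j\alpha_j\ln\frac{\alpha_j}{Q(\{x_j\})}$$
is finite. It is norm continuous at $P^*$. Equation (2.1) and Pinsker's inequality give
$$\frac{d}{dt}V(Q(t))=-A(Q(t)),\qquad \|Q-P^*\|^2\le2V(Q).\tag{2.2}$$
These facts yield the following result.

**Theorem 1** (Hingu, Rao and Shaiju (2016, Theorem 10)). *A strongly unbeatable polymorphic state is a Lyapunov stable rest point.*

Our problem is therefore to decide whether a strongly uninvadable $P^*$ is strongly attracting.

A set of finite objects $e$ is in $\Pi^0_2$ if it is defined by a formula $\forall n\,\exists l\;\mathcal R(e,n,l)$ with $\mathcal R$ decidable. It is $\Pi^0_2$-*hard* if every such set reduces to it by a computable map, and $\Pi^0_2$-*complete* if it is also in $\Pi^0_2$. Neither a $\Pi^0_2$-hard set nor its complement can be enumerated by an algorithm.

A *Fractran program* is a finite list of positive fractions. One step multiplies a positive integer by the first fraction that gives an integer. If there is none, the program halts. The following theorem strengthens one of Kurtz and Simon (2007).

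**Theorem 2** (Endrullis, Grabmayer and Hendriks (2009, Theorem 2.2)). *The set of Fractran programs that halt from every positive integer is $\Pi^0_2$-complete.*

## 3. Deciding the Stability of Polymorphic Population States

We first isolate a class of games in which stability is governed by chains of mutants. We then encode computations in these chains.

### 3.1. Properties of Competitive Games

**Definition 4.** The payoff $u$ is *competitive* at $P^*$ if
$$u(z,w)=v(z,w)+f(z,w)-g(z),\qquad v(z,w)=-\kappa\sum_{j=1}^k\varphi_j(z)\varphi_j(w),$$
where $\kappa>0$, the functions $f,g,\varphi_j$ are bounded and measurable, and the following hold for some Borel partition $S_1,\dots,S_k$ of $S$ with $x_j\in S_j$.

- **(C1)** $g>0$ on $S^\circ$, $g(x_i)=0$, and $\varphi_j(x_i)=\mathbf 1_{i=j}-\alpha_j$.
- **(C2)** $|v(z,w)-v(x_j,w)|\le g(z)/2$ for $z\in S_j$ and $w\in S$.
- **(C3)** $f(z,w)+f(w,z)\le0$, and $f(z,w)=0$ unless $z,w\in S^\circ$.
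- **(C4)** $f(z,w)>0$ only if $z\in S_1$.

Here $g$ is the cost of being a mutant, and $v$ restores the proportions of the residents. Through $f$, one mutant can gain only what another loses. For $k=1$ one may take $v=0$, and then (C2) and (C4) hold automatically.

**Lemma 3.** *If $u$ is competitive, then*
$$A(Q)\ge\int g\,dQ+\kappa\sum_j\Big(\int\varphi_j\,dQ\Big)^2>0\qquad\text{for every }Q\ne P^*.\tag{3.1}$$
*In particular, $P^*$ is strongly uninvadable and Lyapunov stable. Moreover, for $z\in S_j$,*
$$\sigma(z,Q)-\sigma(x_j,Q)=\int f(z,w)\,Q(dw)-g_Q(z),\qquad \tfrac12g\le g_Q\le\tfrac32g.\tag{3.2}$$

*Proof.* Since $\int\varphi_j\,dP^*=0$, we have $E(P^*,Q)=0$. By (C3), $\iint f\,dQ\,dQ\le0$. This proves the first inequality in (3.1). If its right side vanishes, then $Q(S^\circ)=0$ and $Q(\{x_j\})=\alpha_j$ for all $j$. For (3.2), set $g_Q(z)=g(z)-\int(v(z,w)-v(x_j,w))\,Q(dw)$ and use (C2). ∎

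**Definition 5.** A *chain* is an infinite sequence $z_0,z_1,\dots$ in $S$ with $a_n:=f(z_{n+1},z_n)>0$ for all $n$. It is *regular* if there are numbers $T_n>1$ with $T_{n+1}=T_n^2$ such that

- **(R1)** $f(z_n,z_n)=0$, $f(z_n,z_{n+1})=-a_n$, and $f(z_n,z_l)\le0$ for $l>n$;
- **(R2)** $a_nT_n\to\infty$;
- **(R3)** $T_n^{-4}\le g(z_n)\le T_n^{-3}$.

The next two theorems show that mutants need a chain in order to persist, and that a regular chain is enough.

**Theorem 4.** *If $u$ is competitive and has no chain, then $P^*$ resists invasions of every size $\eta\in(0,1)$.*

*Proof.* Let $Q(0)\in K_\eta$. By (2.2) and (3.1), $V(Q(t))$ is nonincreasing and $\int_0^\infty A(Q(t))\,dt<\infty$. The bound on $V$ gives $q_*:=\inf_tq_1(t)>0$.

Define $\omega_t=q_*/q_1(t)$ on $S_1$, and $\omega_t=1/q_j(t)$ on $S_j$ for $j\ge2$. Then $\omega_t\ge q_*$, and $\omega_t$ takes its least value on $S_1$. Let $\nu_t$ be the restriction of $\omega_tQ(t)$ to $S^\circ$. Write $f=f^+-f^-$ and put
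$$J_t(w,dz)=f^+(z,w)\frac{\omega_t(z)}{\omega_t(w)}\,Q(t)(dz),\qquad \Lambda_t(w)=g_{Q(t)}(w)+\int f^-(w,z)\,Q(t)(dz).$$
By (2.1) and (3.2),
$$\nu_t'(dz)=\int\nu_t(dw)\,J_t(w,dz)-\Lambda_t(z)\,\nu_t(dz).\tag{3.3}$$
If $f^+(z,w)>0$, then $\omega_t(z)\le\omega_t(w)$ by (C4), and $f^+(z,w)\le f^-(w,z)$ by (C3). Therefore
$$\Lambda_t(w)-J_t(w,S^\circ)\ge g(w)/2>0\qquad(w\in S^\circ).$$

We claim that $\nu_t(S^\circ)\to0$, and may assume $\nu_0\ne0$. Regard the trajectory as given. Consider a particle in $S^\circ$ with initial law $\nu_0/\nu_0(S^\circ)$, which jumps with rate kernel $J_t$ and is killed at rate $\Lambda_t(w)-J_t(w,S^\circ)$. All rates are bounded. The distribution of the living particle solves the linear equation (3.3), whose solutions are unique by Gronwall's inequality. Thus $\nu_t(S^\circ)/\nu_0(S^\circ)$ is the probability of being alive at time $t$.

Each holding time is almost surely finite, because $\Lambda_t(w)\ge g(w)/2$. Each jump from $w$ almost surely lands at some $z$ with $f(z,w)>0$. A particle that is never killed would therefore trace out a chain. As there is none, the claim follows.

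Hence $Q(t)(S^\circ)\to0$, and so $\int\varphi_j\,dQ(t)=q_j(t)-\alpha_j+o(1)$. Choose $t_n\to\infty$ with $A(Q(t_n))\to0$. By (3.1), $q_j(t_n)\to\alpha_j$ for every $j$, so $V(Q(t_n))\to0$. Monotonicity of $V$ and (2.2) complete the proof. ∎

**Theorem 5.** *If $u$ is competitive and has a regular chain, then $P^*$ is not strongly attracting.*

*Proof.* Put $M=1+\sup|f|+2\sup g$. Let $\epsilon\in(0,\frac12]$ be any number so small that $\|Q(0)-P^*\|\le4\epsilon$ implies $q_1(t)\ge\alpha_1/2$ for all $t$. Lyapunov stability makes this possible.

The points $z_n$ are distinct by (R3). After discarding finitely many terms and relabelling, we may assume that they all lie in $S_1$ and that, for all $n\ge0$,
$$b:=\sum_l\frac1{T_l}\le\frac{\epsilon}{16M},\qquad 6T_n^5\le e^{T_n},\qquad \alpha_1\epsilon\,a_nT_n\ge48M.\tag{3.4}$$

Take $Q(0)$ proportional to $P^*+\alpha_1\sum_ny_n(0)\delta_{z_n}$, where
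$$y_0(0)=\epsilon,\qquad y_n(0)=e^{-2MT_{n-1}}\quad(n\ge1).$$
Set $y_n(t)=Q(t)(\{z_n\})/q_1(t)$ and $Y=\sum_ny_n$. Then $\epsilon\le Y(0)\le2\epsilon$ and $\|Q(0)-P^*\|\le4\epsilon$. By (3.2),
$$\frac{y_n'}{y_n}=q_1\sum_lf(z_n,z_l)\,y_l-\gamma_n,\qquad \tfrac12T_n^{-4}\le\gamma_n(t)\le\min\{M,\,2T_n^{-3}\}.\tag{3.5}$$
In particular, $|y_n'/y_n|\le M$. By (C3), $Y$ is nonincreasing, so $Y\le1$.

We shall show that $z_n$ matters only during the time window $I_n$, where
$$I_0=[0,T_1],\qquad I_n=[T_{n-1},T_{n+1}]\quad(n\ge1).$$
Before its window, the bound on the growth rate and (3.4) give, for $n\ge1$,
$$\int_0^{T_{n-1}}y_n\,dt\le T_{n-1}e^{-MT_{n-1}}\le\frac1{T_n},\qquad y_n(T_{n-1})\ge e^{-3MT_{n-1}}.\tag{3.6}$$
We prove by induction on $n\ge0$ that
$$Y\ge\frac\epsilon2\ \text{ on }[0,T_{n+1}],\qquad \int_{T_{n+1}}^\infty y_n\,dt\le\frac1{T_n}.\tag{3.7}$$
Assume (3.7) for all smaller indices. Let $X(t)=\sum_{l:\,t\notin I_l}y_l(t)$ be the mass of the mutants that are outside their windows. By (3.6) and the induction hypothesis,
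$$\int_0^{T_{n+1}}X\,dt\le2b.$$

*Little mass is lost.* In $\sum_{i,l}f(z_i,z_l)y_iy_l$, the terms with $|i-l|\le1$ cancel by (R1). If $|i-l|\ge2$, the windows $I_i$ and $I_l$ share at most one point. Hence, for almost every $t$,
$$-Y'\le2MX+MX+\sum_l2T_l^{-3}\,\mathbf 1_{I_l}(t).$$
The length of $I_l$ is at most $T_l^2$. The total loss up to time $T_{n+1}$ is therefore at most $6Mb+2b\le\epsilon/2$. This is the first assertion of (3.7).

*The next mutant takes over.* On $(T_n,T_{n+1})$ we have $y_n+y_{n+1}=Y-X$. By (3.5) and (R1),
$$\Big(\ln\frac{y_{n+1}}{y_n}\Big)'\ge q_1a_n(Y-X)-2MX-\gamma_{n+1}\ge\frac{\alpha_1\epsilon a_n}{4}-3MX-2T_{n+1}^{-3}.$$
This interval has length at least $T_n^2/2$. At its left end the logarithm is at least $-3MT_n$, by (3.6). Using (3.4), at its right end the logarithm is at least
$$-3MT_n+6MT_n-6Mb-2T_{n+1}^{-2}\ge T_n.$$
Thus $y_n(T_{n+1})\le e^{-T_n}$.

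*The replaced mutant does not return.* By (R1), only indices $l<n$ can contribute positively to (3.5). The induction hypothesis gives $\sum_{l<n}\int_{T_{n+1}}^\infty y_l\,dt\le b$. So for $t\ge T_{n+1}$,
$$y_n(t)\le e^{-T_n}e^{Mb}\exp\big(-\tfrac12T_n^{-4}(t-T_{n+1})\big).$$
The integral of this bound is at most $6T_n^4e^{-T_n}\le1/T_n$. This completes the induction.

We conclude that $Q(t)(S^\circ)=q_1Y\ge\alpha_1\epsilon/4$ for all $t$. Since $\epsilon$ can be arbitrarily small, $P^*$ is not strongly attracting. ∎

### 3.2. Stability of $P^*$ in Polynomial Games

Let $p(c,c')$ be a polynomial in $c,c'\in\mathbb R^m$. We regard its zeros as the allowed transitions of a machine.

**Definition 6.** Let $c^0,c^1,\dots$ be an infinite sequence in $[0,\infty)^m$. It is an *approximate run* of $p$ if $|p(c^n,c^{n+1})|\le2^{-n}$ for all $n$. It is an *exact run* if $p(c^n,c^{n+1})=0$ for all $n$ and $|c^n|$ grows at most exponentially in $n$.

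In the next construction, the direction of a strategy from $x_1$ stores a configuration, and its distance from $x_1$ serves as a clock.

**Lemma 6.** *Fix integers $m,D\ge1$ and a polymorphic state $P^*$ on $S=[0,1]^{m+1}$. To each polynomial $p$ of degree at most $D$ one can assign a competitive polynomial payoff $u_p$ such that:*

1. *if $p$ has no approximate run, then $P^*$ resists invasions of every size;*
2. *if $p$ has an exact run, then $P^*$ is not strongly attracting.*

*The degree of $u_p$ is bounded independently of $p$. Its coefficients are fixed polynomials in those of $p$, and these polynomials are rational if $P^*$ is.*

*Proof.* Denote the coordinates of $z$ by $z^{(0)},\dots,z^{(m)}$, and put
$$\zeta_i(z)=\frac{(z^{(i)}-x_1^{(i)})^2}{2m+2},\qquad r(z)=\sum_{i=0}^m\zeta_i(z)\le\frac12,\qquad \pi(z)=\prod_{j\ge2}|z-x_j|^2.$$
When $\zeta_0(z)>0$, let $c(z)=(\zeta_1(z),\dots,\zeta_m(z))/\zeta_0(z)$.

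Choose a rational $\rho\in(0,\frac12]$ with $\rho\le r(x_j)$ for all $j\ge2$. Let $S_2,\dots,S_k$ be disjoint closed balls in $S$ about $x_2,\dots,x_k$ on which $r>\rho/2$. Let $S_1$ be the rest of $S$.

*The terms $g$ and $v$.* Put $K=6D+19$ and $g=r^{3K+1}\pi$. On $S_i$, the function $g$ is at least a positive constant times $|z-x_i|^{6K+2}$. By Hermite interpolation there are polynomials $\varphi_j$ with
$$\varphi_j(z)=\mathbf 1_{i=j}-\alpha_j+O(|z-x_i|^{6K+2})\qquad\text{for each }i.$$
They can be taken rational if $P^*$ is. Then (C1) holds, and (C2) holds for a small enough rational $\kappa>0$. None of these choices depends on $p$.

*The term $f$.* Write $\xi=\zeta_0(z)\zeta_0(w)$. The expression $\xi^Dp(c(w),c(z))$ extends to a polynomial in $(w,z)$. Define
$$\Phi(w,z)=\big(r(z)-\rho\,r(w)^2\big)^2+\big(\xi^Dp(c(w),c(z))\big)^2.$$
Abbreviating $r=r(z)$ and $s=r(w)$, set
$$f(z,w)=\pi(z)\pi(w)\,rs\,(s-r)^2\Big[(s-r)\rho^2\xi^{2D+4}-\Phi(w,z)\Phi(z,w)\Big].\tag{3.8}$$
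Let $u_p=v+f-g$. The assertions about its degree and coefficients are clear.

The factor before the bracket is symmetric and nonnegative, and it vanishes if $z$ or $w$ is one of the $x_j$. Inside the bracket, the first term is antisymmetric, and the product subtracted from it is symmetric and nonnegative. This gives (C3).

Suppose that $f(z,w)>0$. Then $s>r$ and $0<\xi\le s^2$. Also $\Phi(z,w)\ge(s-\rho r^2)^2\ge s^2/4$. Positivity of the bracket now gives
$$\Phi(w,z)\le\frac{4\rho^2\xi^{2D+4}}{s}\le\rho^2s^4\xi^{2D}.$$
Applying this bound to each of the two squares in $\Phi(w,z)$, we obtain
$$r(z)\le2\rho\,r(w)^2,\qquad |p(c(w),c(z))|\le r(w)^2.\tag{3.9}$$
In particular $r(z)\le\rho/2$, which is (C4). So $u_p$ is competitive.

*Proof of 1.* Along any chain, (3.9) gives $r(z_{n+1})\le r(z_n)^2$, and hence $r(z_n)\le2^{-2^n}$. By (3.9) again, $c(z_n)$ is an approximate run. If $p$ has none, there is no chain and Theorem 4 applies.

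*Proof of 2.* Let $(c^n)$ be an exact run. Put $\varepsilon_n=2^{-2^n}$ and $r_n=\varepsilon_n/\rho$, so that $r_{n+1}=\rho r_n^2$. For large $n$ there is $z_n\in S$ with
$$(\zeta_0(z_n),\dots,\zeta_m(z_n))=\frac{r_n\,(1,c^n)}{1+|c^n|_1}.$$
Indeed, it suffices to move each coordinate of $x_1$ by the required small amount towards the farther end of $[0,1]$.

Then $\Phi(z_n,z_{n+1})=0$, so (3.8) gives $a_n=f(z_{n+1},z_n)=-f(z_n,z_{n+1})>0$. The rest of (R1) holds because $f(z,z)=0$, and $f(z,w)\le0$ whenever $r(z)\ge r(w)$.

Since $|c^n|$ grows at most exponentially, $\zeta_0(z_n)=\varepsilon_n^{1+o(1)}$. Also $\pi(z_n)\to\pi(x_1)>0$. Therefore
$$a_n=\varepsilon_n^{\,3+3+3(2D+4)+o(1)}=\varepsilon_n^{K-1+o(1)},\qquad g(z_n)=\varepsilon_n^{3K+1+o(1)}.$$
With $T_n=\varepsilon_n^{-K}$, a tail of $(z_n)$ is a regular chain, and Theorem 5 applies. ∎

A machine with a single counter already gives a useful example.

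**Example 1.** Let $P^*$ be any polymorphic state on $[0,1]^2$. For $\lambda\ge0$, apply Lemma 6 to
$$p_\lambda(c,c')=(c'-c+1)\big(c^2+(c'-\lambda)^2\big).$$
The counter may decrease by one, or be reset from $0$ to $\lambda$. If $\lambda$ is an integer, then $\lambda,\lambda-1,\dots,0,\lambda,\dots$ is an exact run.

Conversely, step $n$ of an approximate run is a decrement or a reset, up to errors of at most $2^{-n/4}$. These errors are summable and the counter is nonnegative, so resets occur infinitely often. For consecutive resets at steps $n<n'$, we get $\lambda=n'-n-1+o(1)$ as $n\to\infty$. Hence $\lambda$ is an integer.

Thus $P^*$ is strongly uninvadable for every $\lambda\ge0$, and *it is asymptotically stable if and only if $\lambda$ is not an integer*. This set of parameters has infinitely many components. Consequently, no finite Boolean combination of polynomial inequalities in the payoff coefficients characterizes stability in this family.

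**Remark 1.** Example 1 contradicts Theorem 11 of Hingu, Rao and Shaiju (2016). The gap lies in the proof of their Theorem 13. In their notation, $V(\phi(s;\phi(t_n)))<V(\psi)$ is inferred from an error term that vanishes as $s\downarrow0$ and $n\to\infty$. However, the decrease $V(\psi)-V(\phi(s;\psi))$, which must absorb this error, vanishes in the same limit.

**Remark 2.** In every game $u_p$, all trajectories from $K_\eta$ converge weakly to $P^*$. Indeed, $A(Q(t))$ is integrable and Lipschitz in $t$, so it tends to zero, and (3.1) identifies every weak limit point. If $Q(0)$ is finitely supported, the convergence is therefore in norm.

For the upper bounds we need a test involving only finite times. Let $S$ be compact and $u$ continuous. For positive integers $n,T$ and $Q=Q(0)\in K_\eta$, put $h_{j,n}(z)=\max\{0,1-n\,d(z,x_j)\}$ and
$$W_{n,T}(Q)=\sum_j\alpha_j\ln\frac{\alpha_j}{\int h_{j,n}\,dQ}-\max_{0\le t\le T}\int_0^tA(Q(s))\,ds.$$
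By Lemma 10 in the Appendix, $W_{n,T}$ is jointly continuous in $u$ and $Q$, for the uniform and weak topologies respectively.

**Lemma 7.** *Let $S$ be compact, $u$ continuous and $P^*$ Lyapunov stable. Then $P^*$ resists invasions of size $\eta$ if and only if*
$$\forall n\ \exists T:\quad\max_{Q\in K_\eta}W_{n,T}(Q)<\frac1n.\tag{3.10}$$

*Proof.* We have $\int h_{j,n}\,dQ\downarrow Q(\{x_j\})$ as $n\to\infty$. By (2.2),
$$W_{n,T}(Q)=\min_{t\le T}V(Q(t))-e_n(Q),$$
where $e_n(Q)\ge0$ does not depend on $T$ and tends to zero for each $Q$.

Suppose that $P^*$ resists invasions of size $\eta$, and fix $n$. The weakly open sets $\{W_{n,T}<1/n\}$ increase with $T$ and cover the weakly compact set $K_\eta$. One of them therefore covers it.

Conversely, (3.10) gives $\inf_tV(Q(t))=0$ for every $Q\in K_\eta$. By (2.2), the trajectory comes arbitrarily close to $P^*$. Lyapunov stability then gives convergence. ∎

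We can now prove the main result.

**Theorem 8.** *Let $P^*$ be a rational polymorphic state on $[0,1]^3$. Let $\mathcal U_N$ be the set of polynomial payoffs, with rational coefficients and degree at most $N$, for which $P^*$ is strongly uninvadable. Then $\mathcal U_N$ is decidable. For all sufficiently large $N$:*

1. *the set of $u\in\mathcal U_N$ for which $P^*$ is asymptotically stable is $\Pi^0_2$-hard;*
2. *for each rational $\eta\in(0,1)$, the set of $u\in\mathcal U_N$ for which $P^*$ resists invasions of size $\eta$ is $\Pi^0_2$-complete.*

*Both lower bounds use only games in which $E(P^*,Q)>E(Q,Q)$ for every $Q\ne P^*$.*

*Proof.* *Decidability of $\mathcal U_N$.* The numbers $A(Q)$ and $\|Q-P^*\|=2\sum_j(\alpha_j-Q(\{x_j\}))^+$ depend only on the integrals of finitely many functions. These are the monomials of degree at most $N$ and the indicators of the $x_j$. By Richter (1957), the integrals of $l$ integrable functions under a probability measure are also attained by a probability measure with at most $l+1$ atoms. Strong uninvadability is therefore a first-order sentence about real numbers, and such sentences are decidable (Tarski (1951)).

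*Lower bounds.* Consider a partial map $F$ on the positive integers of the form
$$F(Ll+j)=\mu_jl+\beta_j\qquad(l\ge0,\ j\in\mathcal J),\tag{3.11}$$
where $\mathcal J\subseteq\{1,\dots,L\}$ and $\mu_j,\beta_j$ are positive integers. The map is undefined on the other residue classes modulo $L$. Call $F$ *mortal* if every orbit reaches an integer at which $F$ is undefined. By Lemma 11 in the Appendix, there is a fixed $L$ for which mortality is $\Pi^0_2$-hard.

For $c,c'\in\mathbb R^2$, define
$$\begin{aligned}p_0&=(c_1'-c_1+L)^2+(c_2'-c_2-1)^2,\\ p_j&=(c_1+1-j)^2+(c_1'+1-\mu_jc_2-\beta_j)^2+(c_2')^2\qquad(j\in\mathcal J).\end{aligned}$$
Let $p=p_0\prod_{j\in\mathcal J}p_j$. Its degree is at most $D=2L+2$. By Lemma 6, the payoff $u_p$ is computable from $F$ and has degree bounded independently of $F$.

Suppose that $F$ is not mortal, and let $y=Ll+j$ lie on an orbit that never ends. From $(y-1,0)$, take $l$ steps with $p_0=0$ to reach $(j-1,l)$. One step with $p_j=0$ then leads to $(F(y)-1,0)$. Repeating this gives an exact run, since $F(y)/y$ is bounded. Hence $P^*$ is not strongly attracting.

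Suppose next that $p$ has an approximate run $(c^n)$. At step $n$, some factor of $p$ is at most $2^{-n/(L+1)}$. Label the step with the index of one such factor. Each expression squared in that factor is then at most $2^{-n/(2L+2)}$ in absolute value, and these errors are summable.

Since $c_1^n\ge0$, infinitely many steps $n_1<n_2<\cdots$ have nonzero labels $j_1,j_2,\dots$. Put
$$l_i=n_{i+1}-n_i-1,\qquad y_i=Ll_i+j_{i+1}.$$
Between $n_i$ and $n_{i+1}$ there are $l_i$ steps labelled $0$. As $i\to\infty$, we have $c_2^{n_i+1}=o(1)$ and $c_1^{n_{i+1}}+1=j_{i+1}+o(1)$. Summing over the intervening steps gives
$$c_2^{n_{i+1}}=l_i+o(1),\qquad c_1^{n_i+1}+1=y_i+o(1).$$
Step $n_{i+1}$ now yields
$$y_{i+1}=\mu_{j_{i+1}}l_i+\beta_{j_{i+1}}+o(1)=F(y_i)+o(1).$$
Both $y_{i+1}$ and $F(y_i)$ are integers, so they are equal for all large $i$. Thus $F$ is not mortal.

It follows from Lemma 6 that $P^*$ resists invasions of every size if $F$ is mortal, and of no size otherwise. Together with Lemma 3, this proves both lower bounds and the last assertion.

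*Upper bound in 2.* By Lemma 10, $W_{n,T}$ is Lipschitz on $K_\eta$ for the Kantorovich distance, with a computable constant. Letting $R$ range over rational measures on finite rational grids gives computable finite nets in $K_\eta$ of any mesh. At a point of such a net, (2.1) is a polynomial differential equation on a finite simplex, and it can be solved to any prescribed accuracy.

The maximum in (3.10) is therefore computable to any accuracy. If the strict inequality holds, a finite computation confirms it. Hence (3.10) is a $\Pi^0_2$ condition, and Theorem 1 and Lemma 7 finish the proof. ∎

In particular, any computably enumerable list of decidable sufficient conditions for asymptotic stability misses some stable game in $\mathcal U_N$. The same is true of conditions for its failure.

### 3.3. Stability of $P^*$ for Continuous Payoffs

We now allow criteria that need not be computable. A *Borel condition* is a set of bounded continuous payoffs that belongs to the sigma-algebra generated by the maps $u\mapsto u(z,w)$. This covers all conditions built from inequalities between payoff values by countably many logical operations and limits.

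**Theorem 9.** *Let $P^*$ be a polymorphic state on a Polish space $S$. The following are equivalent.*

1. *$S$ is compact.*
2. *There is a Borel condition $\mathcal C$ such that, for every bounded continuous $u$ making $P^*$ strongly uninvadable, $P^*$ is asymptotically stable if and only if $u\in\mathcal C$.*

*Proof.* Let $S$ be compact. For fixed $\eta,n,T$, the inequality in (3.10) defines an open subset of $C(S\times S)$. The Borel sigma-algebra of this separable space is generated by evaluations. By Theorem 1 and Lemma 7, we may take for $\mathcal C$ the condition that (3.10) holds for some rational $\eta\in(0,1)$.

Now let $S$ be noncompact. Choose distinct points $b_\tau\in S^\circ$ with no accumulation point, indexed by the finite sequences $\tau$ of natural numbers. Surround the $b_\tau$ and the $x_j$ by closed balls. Take each radius at most $1$ and less than a third of the distance to the other centres, with the radii tending to zero along an enumeration. These balls are disjoint and form a locally finite family.

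Let $\psi_\tau:S\to[0,1]$ be continuous, equal to $1$ at $b_\tau$ and zero outside its ball. Write $|\tau|$ for the length of $\tau$, put $T_n=2^{2^n}$, and define
$$g=\Big(1-\sum_\tau\psi_\tau\Big)\min\{1,d(\cdot,x_1),\dots,d(\cdot,x_k)\}+\sum_\tau T_{|\tau|}^{-3}\psi_\tau.$$

For $j\ge2$, let $S_j$ be the ball about $x_j$, let $\rho_j$ be its radius, and put $\chi_j=\max\{0,1-d(\cdot,x_j)/\rho_j\}$. Let $S_1$ be the rest of $S$. Put $\chi_1=1-\sum_{j\ge2}\chi_j$ and $\varphi_j=\chi_j-\alpha_j$. Each $\varphi_i$ is constant on $S_1$, and $|\varphi_i(z)-\varphi_i(x_j)|\le g(z)/\rho_j$ on $S_j$ for $j\ge2$. So (C1) holds, and (C2) holds for small $\kappa$.

A *tree* $\mathcal T$ is a set of finite sequences closed under taking initial segments. Let $\tau^-$ denote $\tau$ without its last entry, and set
$$f_{\mathcal T}(z,w)=\sum_{\tau\in\mathcal T,\ |\tau|\ge1}\big(\psi_\tau(z)\psi_{\tau^-}(w)-\psi_{\tau^-}(z)\psi_\tau(w)\big).$$
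The payoff $u_{\mathcal T}=v+f_{\mathcal T}-g$ is bounded, continuous and competitive.

Each step of a chain passes from the ball of a node to the ball of one of its children in $\mathcal T$. A chain therefore gives an infinite branch. Conversely, the points $b_\tau$ along an infinite branch form a regular chain with $a_n=1$. By Theorems 4 and 5, $P^*$ is asymptotically stable for $u_{\mathcal T}$ exactly when $\mathcal T$ has no infinite branch.

Each value $u_{\mathcal T}(z,w)$ depends on the membership in $\mathcal T$ of at most one node. If $\mathcal C$ existed, the trees with an infinite branch would thus form a Borel set in the product topology. But this set is complete analytic, and hence not Borel (Kechris (1995, Theorem 27.1)). ∎

## 4. Conclusions

Strong uninvadability of a polymorphic state guarantees Lyapunov stability, but it does not determine attraction in the variational norm. For polynomial games of sufficiently high degree, attraction has no semialgebraic description on the square and is undecidable on the three-dimensional cube. For bounded continuous payoffs, it has a Borel description precisely on compact strategy spaces. Sufficient conditions remain possible, as Theorem 4 shows.

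We have not settled decidability on the interval or on the square. Also, when the invasion size is not prescribed, Lemma 7 gives only an upper bound of the form $\exists\forall\exists$. We do not know whether the additional quantifier is needed.

## Appendix

We prove here the two auxiliary results used in Section 3.

**Lemma 10.** *Let $S$ be compact and $T>0$. The integral $\int_0^tA(Q(s))\,ds$ depends continuously on $(u,Q(0))\in C(S\times S)\times\Delta$, uniformly for $t\le T$, where $\Delta$ has the weak topology. If $u$ is a rational polynomial on a cube, the dependence on $Q(0)$ is Lipschitz for the Kantorovich distance, with a constant computable from $u$ and $T$.*

*Proof.* Write $Q=Q(0)$ and $H_t(z)=\int_0^tE(\delta_z,Q(s))\,ds$. Then $Q(t)$ is proportional to $e^{H_t}Q$, and
$$\partial_tH_t(z)=\frac{\int u(z,w)e^{H_t(w)}\,Q(dw)}{\int e^{H_t}\,dQ},\qquad \int_0^tA(Q(s))\,ds=\int H_t\,dP^*-\ln\int e^{H_t}\,dQ.\tag{A.1}$$
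Let $\mathcal H$ consist of the functions $e^{H_t}$ and $u(z,\cdot)e^{H_t}$, for $z\in S$ and $t\le T$. Take a second pair $(\tilde u,\tilde Q)$, with both payoffs bounded by $M$, and put
$$\delta=\|u-\tilde u\|_\infty+\sup_{h\in\mathcal H}\Big|\int h\,d(Q-\tilde Q)\Big|.$$
Since $|H_t|,|\tilde H_t|\le MT$, the denominators in (A.1) are at least $e^{-MT}$. Hence
$$\|\partial_t(H_t-\tilde H_t)\|_\infty\le C\big(\delta+\|H_t-\tilde H_t\|_\infty\big).$$
By Gronwall's inequality and (A.1), the two integrals in the statement differ by at most $C'\delta$. Both $C$ and $C'$ are computable from $M$ and $T$.

The family $\mathcal H$ is bounded and equicontinuous, so $\delta\to0$ as $(\tilde u,\tilde Q)\to(u,Q)$. For a rational polynomial $u$, its members have a common computable Lipschitz constant. This gives the second assertion. ∎

The last lemma uses the prime encoding of Conway (1972) together with a universal machine. Mortality with a bounded number of affine pieces is also studied by Ben-Amram (2013). We claim no novelty for this lemma.

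**Lemma 11.** *There is an integer $L$ for which mortality of maps of the form (3.11) is $\Pi^0_2$-hard.*

*Proof.* Let $U(e,n)$ be the result of one step of the Fractran program with code $e$ on the integer $n$. Put $U(e,n)=0$ if $n=0$ or the program halts at $n$. This function is primitive recursive, so it is computed by a program with bounded loops (Meyer and Ritchie (1967)).

Implement this program on a register machine with three kinds of instruction: add a constant, test and decrement, and stop. Using separate loop counters and scratch registers for copying, every loop can be given the following form: while a register is positive, decrement it and execute a body that does not increase it. By induction on the nesting depth, such a program terminates from any instruction and any register contents.

Let $\mathcal M_e$ be the machine that repeats the following round:

1. clear all registers except the first;
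2. add $e$ to the second register;
3. replace the content $n$ of the first register by $U(e,n)$;
4. stop if the result is zero.

From any configuration, $\mathcal M_e$ finishes its current round. It then stops or follows the Fractran orbit of its first register. Hence $\mathcal M_e$ stops from every configuration if and only if program $e$ halts from every positive integer. The machines $\mathcal M_e$ differ only in the constant of one instruction.

Let the instructions be numbered $1,\dots,I$. Assign distinct primes to the registers, let $\Pi$ be their product, and put $L=I\Pi$. For $y\ge1$ and $1\le i\le I$, let the integer $I(y-1)+i$ represent instruction $i$, with the exponents of these primes in $y$ as register contents. Every positive integer represents a configuration, and every configuration is represented.

One step multiplies $y$ by a prime power, divides it by a prime that divides it, or leaves it unchanged. This operation and the next instruction depend only on $i$ and on $y$ modulo $\Pi$. The step map, left undefined at the stop instruction, therefore has the form (3.11) and is computable from $e$. It is mortal exactly when $\mathcal M_e$ stops from every configuration. Theorem 2 completes the proof. ∎
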